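# The Cost of Implicit Rerouting in Tensor Networks and the Limits of Moral Graph Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong the bonds of a nonnegative tensor network on a given graph must be to represent a given positive distribution exactly. Local tensors and bond dimensions are unrestricted, and the strength of a bond is its projective diameter. A cut condition is always necessary. Up to an additive term independent of the distribution, it is also sufficient: with factor $1$ for every Ising model, $O(k)$ for interactions of order $k$, and $O(\log m)$ for every distribution on $m$ variables. The factor $\log m$ is optimal, already on the square lattice.

We then ask when minimizing total strength recovers the conditional dependence graph. Every minimizer recovers it for all Ising, Potts and monotone ordinal models, with no assumption on rerouting. For general Bayesian networks, no criterion that depends only on the bond matrices can recover the moral graph.

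## 1 Introduction

Learning structure with tensor networks relies on the hope that the cheapest network for a distribution has the same graph as the distribution. Troyano Olivas et al. (2026) make this hope precise for causal discovery. They fit a fully connected tensor network (FCTN), penalize its bond matrices, and identify the surviving bonds with the moral graph.

The obstacle is that a dependence can be carried by bonds other than the direct one. They calculate the cost of *explicit* rerouting, in which an index is passed along a path. *Implicit* rerouting, in which the local tensors compute the dependence from whatever reaches them, is excluded by an assumption and left as an open problem.

Earlier work on changing the graph of a network is of two kinds. *Constructions* reroute indices along paths and give upper bounds (Caro et al., 2026). *Area laws* bound the dependence across a cut and give lower bounds (Wolf et al., 2008; Scalet et al., 2021). For bond dimension the two cannot meet, since an area law does not imply an efficient network (Ge and Eisert, 2016).

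We show that for bond *strength* there is a matching construction, and that it can be much cheaper than rerouting along paths. The key ideas are the following.

- Every site guesses the entire configuration and pays a share of its energy, while the bonds only penalize disagreement. Suitable shares make the cut condition sufficient (Proposition 9, Lemma 7).
- The obstruction in the worst case is geometric. Cutting lattice triangles of side $L$ into pieces that tile a torus by translations requires perimeter of order $L\log L$ per triangle (Lemma 8).
- If the bonds at one site are only as strong as its cut requires, each of their strengths is determined (Lemma 6).

Our main result (Theorems 10 and 11) characterizes the achievable strengths on every connected graph, with the exact leading constant for Ising models and optimal worst-case losses in general. Theorem 13 gives exact graph recovery for a large class of pairwise models, and Theorem 15 shows where recovery becomes impossible.

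Sections 2–4 give the problem, the definitions and the objective. Section 5 proves the lemmas, and Section 6 the main result. Sections 7 and 8 treat exact and approximate recovery. Section 9 gives examples, Section 10 discusses limitations and related work, and Section 11 concludes. Appendix A extends exact recovery to quantum bonds.

## 2 Problem Statement

Let $V=\{1,\dots,m\}$, $m\ge2$, index variables with finite state spaces $\mathcal X_i$. Put $\mathcal X=\prod_i\mathcal X_i$ and $D=|\mathcal X|$. For a strictly positive distribution $p$ on $\mathcal X$ we ask two questions.

1. Given a graph on $V$, which bond strengths allow an exact representation of $p$?
2. When the graph is free and the total strength is minimized, which bonds survive?

## 3 Definitions

### 3.1 Distributions and Graphical Structure

Logarithms are natural. The graph $G(p)$ joins two variables if they are dependent given all the others. If $p$ is faithful to a DAG, then $G(p)$ is its moral graph.

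We say that $p$ has *order* $k$ if $\log p$ is a sum of functions of at most $k$ variables each. Thus a Bayesian network with in-degree at most $k-1$ has order $k$. An *Ising model* is a distribution of order two on $\{\pm1\}^m$:
$$\log p(s)=\sum_{i<j}A_{ij}s_is_j+\sum_i b_is_i+\text{const},$$
where $A$ is symmetric with zero diagonal.

For $S\subseteq V$, let $\partial S$ be the set of edges with exactly one end in $S$. For edge weights $w$, write $w(\partial S)$ for their sum over $\partial S$.

### 3.2 Bond Matrices and the Tensor Network Ansatz

A *network* $\theta$ has strictly positive bond matrices $B_{ij}$ of arbitrary finite sizes and nonnegative local tensors $N^{[i]}$. Let $h_i=(\alpha_{ij})_{j\ne i}$ collect the bond indices at site $i$. The output is
$$q(s)=\sum_h\Omega(s,h),\qquad \Omega(s,h)=\prod_iN^{[i]}(s_i,h_i)\prod_{i<j}B_{ij}(\alpha_{ij},\alpha_{ji}).$$
The network *represents* $p$ if $q=p$. It is *on a graph* $H$ if all bonds outside $H$ are $1\times1$. We write $W_{ij}(h_i,h_j)=\log B_{ij}(\alpha_{ij},\alpha_{ji})$ and $\mu_s(h)=\Omega(s,h)/q(s)$.

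### 3.3 Effective Graph and Cut Strength

**Definition 1 (Bond Strength).** The strength of a positive matrix is its projective diameter (Birkhoff, 1957),
$$\Delta(B)=\max_{a,a',b,b'}\log\frac{B(a,b)B(a',b')}{B(a',b)B(a,b')}.$$
The *effective graph* $G_{\rm eff}(\theta)$ consists of the pairs with $\Delta(B_{ij})>0$.

A bond has strength zero exactly when it has rank one. It can then be absorbed into the local tensors.

**Definition 2 (Cut Strength).** For a positive function $q$ on $\mathcal X$ and $S\subseteq V$, put
$$\kappa_S(s,s')=\log\frac{q(s)\,q(s')}{q(s'_S,s_{S^c})\,q(s_S,s'_{S^c})},\qquad \Delta_S(q)=\max_{s,s'}\kappa_S(s,s').$$

Exchanging $s_S$ and $s'_S$ changes the sign of $\kappa_S$, so $|\kappa_S|\le\Delta_S(q)$.

## 4 Objective Function

**Definition 3 (Objective Function).** The penalty of a network is $P(\theta)=\sum_{i<j}\Delta(B_{ij})$. An FCTN is *optimal* for $p$ if it minimizes $P$ among all networks that represent $p$.

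**Remark 4.** Troyano Olivas et al. use the nuclear norm of $B_{ij}-J$, where $J$ is the all-ones matrix, with real unpenalized local tensors. Such tensors can absorb invertible matrices, so a bond can be replaced by any matrix of the same size and rank. Every nonzero rank occurs arbitrarily close to $J$. The infimum of that penalty over exact representations is therefore zero, and only product distributions attain it.

Changing the penalty is not enough. The Ising models $p_\rho(x,y,z)\propto1+xy/4+\rho z(x+y)/2$ with $\rho=1$ and $\rho=1/2$ differ by an invertible linear map at $z$. With real local tensors they admit the same bond matrices, although their graphs are a chain and a triangle. This is why we require positivity.

## 5 Theoretical Framework

### 5.1 Basic Lemmas

In this subsection $\theta$ has positive output $q$, and $w_{ij}=\Delta(B_{ij})$. Define
$$X_{ij}(h_i,h_i';h_j,h_j')=W_{ij}(h_i,h_j)+W_{ij}(h'_i,h'_j)-W_{ij}(h'_i,h_j)-W_{ij}(h_i,h'_j),$$
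so that $|X_{ij}|\le w_{ij}$.

**Lemma 5 (Swap Inequality).** For independent $h\sim\mu_s$ and $h'\sim\mu_{s'}$,
$$\kappa_S(s,s')\le\mathbb E\sum_{i\in S,\,j\notin S}X_{ij}\le w(\partial S).$$

*Proof.* Exchange the coordinates in $S$ between $(s,h)$ and $(s',h')$. In the product $\Omega(s,h)\Omega(s',h')$, only the bonds in $\partial S$ change. Summing over $h,h'$ gives
$$e^{-\kappa_S(s,s')}=\mathbb E\exp\Big(-\sum_{i\in S,\,j\notin S}X_{ij}\Big).$$
Apply Jensen's inequality. ∎

**Lemma 6 (Rigidity at a Site).** Let $\lambda\ge\max_k\sum_lw_{kl}$. Fix a site $i$, states $a,a'$ of $i$, and configurations $y,y'$ of the other sites. Let $y^{(j)}$ be $y$ with its $j$th entry replaced by $y'_j$. Put
$$\sigma=\sum_jw_{ij}-\kappa_{\{i\}}\big((a,y),(a',y')\big),\qquad \kappa_j=\kappa_{\{i\}}\big((a,y),(a',y^{(j)})\big).$$
Then $\sigma\ge0$, and $|w_{ij}-\kappa_j|\le2e^{8\lambda}\sigma$ for every $j\ne i$.

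*Proof.* Fix indices $h^\circ$, and define probability laws
$$\nu_k^b(\cdot)\propto N^{[k]}(b,\cdot)\exp\sum_lW_{kl}(\cdot,h^\circ_l).$$
The function $\sum_l[W_{kl}(\cdot,h_l)-W_{kl}(\cdot,h_l^\circ)]$ has oscillation at most $\lambda$. Hence, under $\mu_s$, the law of $h_k$ given all other indices is within a factor $e^{\pm\lambda}$ of $\nu_k^{s_k}$. By averaging, the same holds given only some of them. In Lemma 5, the law of $(h_i,h_i',h_k,h_k')$ is therefore within a factor $e^{\pm4\lambda}$ of the corresponding product of four laws $\nu$.

Let $d_k$ be the mean of the nonnegative function $w_{ik}-X_{ik}$ under $\nu_i^a\otimes\nu_i^{a'}\otimes\nu_k^{y_k}\otimes\nu_k^{y'_k}$. Lemma 5 gives
$$\sigma\ge e^{-4\lambda}\sum_kd_k\ge0 .$$

Now use the pair $(a,y),(a',y^{(j)})$. For this pair, $\mathbb E|X_{ij}-w_{ij}|\le e^{4\lambda}d_j$. At a site $k\ne j$, both indices belong to the state $y_k$. For any index $g$ at that site,
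$$X_{ik}(h_i,h_i';h_k,h_k')=[w_{ik}-X_{ik}(h_i,h_i';h_k',g)]-[w_{ik}-X_{ik}(h_i,h_i';h_k,g)].$$
Averaging over $g\sim\nu_k^{y'_k}$ gives $\mathbb E|X_{ik}|\le2e^{4\lambda}d_k$. Thus
$$\mathbb E\Big|\sum_kX_{ik}-w_{ij}\Big|\le2e^{8\lambda}\sigma,$$
and Lemma 5 yields $\kappa_j\le w_{ij}+2e^{8\lambda}\sigma$.

For the pair $(a',y),(a,y^{(j)})$, the signs of $\kappa_j$ and of every $X_{ik}$ are reversed. The same estimate gives $-\kappa_j\le-w_{ij}+2e^{8\lambda}\sigma$. ∎

### 5.2 Additive Approximation

We identify subsets of $V$ with their indicator vectors, and write $u(S)=\sum_{i\in S}u_i$.

We use a theorem of Räcke (2008). Let $H$ be a connected graph with positive weights $w$. A *decomposition tree* is a rooted tree with leaf set $V$, together with a map $\phi$ from its nodes to $V$ that fixes the leaves. Each non-root node $v$, with parent $v^+$, is assigned a path in $H$ from $\phi(v)$ to $\phi(v^+)$. If $C_v$ is the set of leaves below $v$, then $v$ puts load $w(\partial C_v)$ on each edge of its path. The theorem provides a random decomposition tree whose expected total load on every edge $e$ is $O(\log m)\,w_e$.

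**Lemma 7 (Additive Approximation).** Let $g:2^V\to\mathbb R$ satisfy $g(\varnothing)=0$ and $\Delta_S(e^g)\le w(\partial S)$ for all $S$. There is $u\in\mathbb R^V$ with $u(V)=g(V)$ and
$$|g(S)-u(S)|\le M\,w(\partial S)\quad\text{for all }S,$$
where $M=O(\log m)$. If $g$ has degree at most $k$, one may take $M=\pi(k-1)/2$.

*Proof.* **General case.** For a decomposition tree, define the additive function
$$\tilde u(S)=1_S(\phi(\text{root}))\,g(V)+\sum_{v\ne\text{root}}\big[1_S(\phi(v))-1_S(\phi(v^+))\big]\,g(C_v).$$
It satisfies $\tilde u(V)=g(V)$.

Start with $R=V$ if $\phi(\text{root})\in S$, and with $R=\varnothing$ otherwise. Visit the other nodes, parents before children. At $v$, add $C_v$ to $R$ if $\phi(v)\in S$, and remove it otherwise. The final set is $S$.

A step changes $R$ only if $S$ separates $\phi(v)$ from $\phi(v^+)$, and then all of $C_v$ changes side. By the hypothesis for the cut $C_v$, the change in $g(R)$ is within $w(\partial C_v)$ of the corresponding term of $\tilde u(S)$. The path of such a node meets $\partial S$. So $|g(S)-\tilde u(S)|$ is at most the total load on $\partial S$. Take $u=\mathbb E\tilde u$ for Räcke's random tree.

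**Bounded degree.** Let $\hat g$ be the multilinear extension of $g$ to $[0,1]^V$. We use the Shapley value in the form of Owen (1972),
$$u_i=\int_0^1\partial_i\hat g(t,\dots,t)\,dt,$$
which satisfies $u(V)=g(V)$. Let $F(x,t)$ be the value of $\hat g$ with coordinates $x$ on $S$ and $t$ elsewhere. Put $Q_t(x)=F(x,t)-F(x,0)$. Then
$$u(S)-g(S)=\int_0^1Q_t'(t)\,dt .$$

The polynomial $Q_t$ has degree at most $k-1$. For fixed $R'\subseteq S^c$, the function $R\mapsto g(R\cup R')-g(R)$ on subsets of $S$ has oscillation at most $w(\partial S)$. By averaging, so does $Q_t$ on $[0,1]$. Bernstein's inequality, applied after centering $Q_t$, gives
$$|Q_t'(x)|\le\frac{(k-1)\,w(\partial S)}{2\sqrt{x(1-x)}}.$$
Set $x=t$ and integrate. ∎

### 5.3 An Approximate Scissors Invariant

In this subsection $L=2^\ell$ with $\ell\ge1$, and $V=\mathbb Z_{2L}^2$ is the torus with nearest-neighbor edges. Let
$$T=\{(x_1,x_2):x_1,x_2\ge0,\ x_1+x_2<L\}.$$
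For a coloring $c$ of $V$, let $b(c)$ count the edges whose ends have different colors. For a set function $\gamma$, let $\gamma(c)$ be its sum over the color classes.

**Lemma 8 (Scissors Invariant).** There is a translation-invariant set function $\gamma$ with $\gamma(\varnothing)=0$ such that
$$\gamma(T)=-\gamma(V\setminus T)\ge\ell L/4,\qquad |\gamma(c)|\le24\,b(c)\quad\text{for every coloring }c.$$

*Proof.* Let $\triangle_r(x)=\{x,\,x+re_1,\,x+re_2\}$. With $r$ ranging over $1,2,4,\dots,L/2$, define
$$\gamma(S)=\sum_r\frac1r\Big(\#\{x:\triangle_r(x)\subseteq S\}-\#\{x:\triangle_{-r}(x)\subseteq S\}\Big).$$
For $S=T$, the two counts are $\binom{L-r+1}2$ and $\binom{L-2r+1}2$. Their difference is $r(2L-3r+1)/2\ge rL/4$. Hence $\gamma(T)\ge\ell L/4$.

**Reduction to three-colored triangles.** For any colored triple,
$$2\cdot1[\text{one color}]=\#\{\text{pairs of equal color}\}-1+1[\text{three colors}].$$
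As $x$ varies, the triangles $\triangle_r(x)$ and $\triangle_{-r}(x)$ contain the same pairs. If $R_{r}$ counts the three-colored triangles $\triangle_r(x)$, it follows that
$$\gamma(c)=\sum_r\frac{R_r-R_{-r}}{2r}.\tag{1}$$
This vanishes for two-colorings, so $\gamma(V\setminus T)=-\gamma(T)$.

**Reduction to lines.** Call a progression $(x-v,x,x+v)$ *bad* if its middle point differs in color from both ends. Let $Z(v)=Z(-v)$ count the bad progressions with difference $v$.

Suppose that $x,y,z$ have three different colors. Consider the progressions
$$(x,y,2y-x),\quad(2y-x,\,z,\,x+2z-2y),\quad(x,z,2z-x),\quad(2z-x,\,y,\,x+2y-2z).$$
If none is bad, then $2y-x$ has the color of $y$, and so $x+2z-2y$ has the color of $z$. Symmetrically, $x+2y-2z$ has the color of $y$. The progression $(x+2y-2z,\,x,\,x+2z-2y)$ is then bad. Therefore
$$R_{\pm r}\le\sum_{v\in\mathcal V}Z(rv),\qquad\mathcal V=\{(1,0),(-2,1),(0,1),(1,-2),(-2,2)\}.\tag{2}$$

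**Summing over scales.** Fix $v$. Monochromatic orbits of $x\mapsto x+v$ contribute nothing to $Z(rv)$. Split the other orbits into maximal monochromatic runs. The number of runs is $\#\{x:c(x)\ne c(x+v)\}\le\|v\|_1b(c)$.

A run of length $n$ contains at most $n$ middle points counted by $Z(rv)$, and contains none unless $r>n/2$. The sum of $n/r$ over dyadic $r>n/2$ is at most $4$. Thus
$$\sum_r Z(rv)/r\le4\|v\|_1b(c).$$
Since $\sum_{v\in\mathcal V}\|v\|_1=12$, equations (1) and (2) give $|\gamma(c)|\le24\,b(c)$. ∎

## 6 Tensor Network Properties

### 6.1 Implicit Rewiring

Put $\Gamma=2\log(4mD^2)$. For binary variables, $\Gamma=O(m)$.

An *assignment of guesses* gives each site $i$ a full configuration $y^i\in\mathcal X$. Its *diagonal* is $s=(y^1_1,\dots,y^m_m)$. An edge $\{i,j\}$ is *violated* if $y^i\ne y^j$.

**Proposition 9 (Implicit Rewiring).** Let $H$ be connected, let $t_e\ge0$ for its edges, and let $U_i:\mathcal X\to\mathbb R$ satisfy $\sum_iU_i=\log p$. Suppose that every assignment of guesses, with diagonal $s$, satisfies
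$$\sum_iU_i(y^i)-\log p(s)\le\sum_{e\text{ violated}}t_e.\tag{3}$$
Then a network on $H$ represents $p$ with $\Delta(B_e)\le2t_e+\Gamma$.

*Proof.* Let $\Lambda=4mD^2$. Index every bond of $H$ by $\mathcal X$. Give $B_e$ the entry $1$ on the diagonal and $e^{-t_e}/\Lambda$ elsewhere. Its strength is as claimed.

Let $N^{[i]}(s_i,\cdot)$ equal $e^{U_i(y)}$ when all its indices equal one configuration $y$ with $y_i=s_i$, and zero otherwise. At site $1$, include a further factor $z(y)\ge0$, to be chosen.

The contraction is a sum over assignments of guesses with diagonal $s$. Separating the constant assignment gives
$$q(s)/p(s)=z(s)+\sum_yR(s,y)z(y),$$
where $R\ge0$ does not depend on $z$. By (3), an assignment with $j$ violated edges contributes at most $\Lambda^{-j}$ to a row sum of $R$.

Fix a spanning tree of $H$. At most $\binom{m-1}jD^{j+1}$ assignments violate exactly $j$ of its edges, and nonconstant assignments have $j\ge1$. Every row sum of $R$ is thus at most
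$$D\big[(1+D/\Lambda)^{m-1}-1\big]\le2mD^2/\Lambda=1/2 .$$
So $z\mapsto\mathbf 1-Rz$ is a contraction of $[0,1]^{\mathcal X}$ into itself in the supremum norm. Its fixed point gives $q=p$. ∎

### 6.2 Rerouting Cost

**Theorem 10 (Cut Theorem).** Let $p$ be positive, and let $H$ be a connected graph on $V$ with positive weights $w$. Consider the cut condition
$$\Delta_S(p)\le w(\partial S)\quad\text{for all }S\subseteq V.\tag{4}$$

1. If a network on $H$ represents $p$ with $\Delta(B_e)\le w_e$ on every edge, then (4) holds.
2. If (4) holds, then a network on $H$ represents $p$ with $\Delta(B_e)\le Kw_e+\Gamma$ on every edge, where
$$K=\begin{cases}1&\text{if }p\text{ is an Ising model},\\ 7k&\text{if }p\text{ has order }k,\\ O(\log m)&\text{for every }p.\end{cases}$$

In particular, for an Ising model $p$, the distributions proportional to $p^\lambda$ can be represented with strengths at most $\lambda w_e+O(1)$ as $\lambda\to\infty$ if and only if (4) holds.

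*Proof.* Part 1 is Lemma 5. For part 2 we verify (3). Given an assignment of guesses with diagonal $s$, partition $V$ into classes $S_1,\dots,S_n$ of sites with equal guesses. The guess of a class agrees with $s$ on that class. Also,
$$\sum_aw(\partial S_a)=2\sum_{e\text{ violated}}w_e.\tag{5}$$

**Ising models.** Here $\kappa_S(s,s')=(s-s')_S^\top A_{S,S^c}(s-s')_{S^c}$. Hence
$$\Delta_S(p)=4\max_{\|x\|_\infty,\|x'\|_\infty\le1}x^\top A_{S,S^c}\,x'.$$
Take $U_i(y)=b_iy_i+\frac12\sum_jA_{ij}y_iy_j$, adding the normalizing constant to $U_1$. For a class $S$ with guess $y$,
$$\sum_{i\in S}\big[U_i(y)-U_i(s)\big]=\tfrac12\,s_S^\top A_{S,S^c}(y-s)_{S^c}\le\tfrac14\Delta_S(p)\le\tfrac14w(\partial S).$$
By (5), condition (3) holds with $t_e=w_e/2$. Proposition 9 gives $K=1$.

**Other distributions.** Fix $o\in\mathcal X$, and put
$$g_y(S)=\log p(y_S,o_{S^c})-\log p(o).$$
Each $g_y$ satisfies the hypothesis of Lemma 7, and has degree at most $k$ if $p$ has order $k$. Let $u^y$ be its additive approximation, and set $U_i(y)=u_i^y+\frac1m\log p(o)$. Then $\sum_iU_i=\log p$.

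A class $S_a$ with guess $y$ has $g_y(S_a)=g_s(S_a)$. The left side of (3) is therefore at most
$$\sum_a\big[g_s(S_a)+Mw(\partial S_a)\big]-g_s(V).$$
Condition (4) for the cut $S_a$ gives
$$g_s(S_a)\le g_s(S_1\cup\dots\cup S_a)-g_s(S_1\cup\dots\cup S_{a-1})+w(\partial S_a).$$
Summing over $a$ and using (5) proves (3) with $t_e=2(M+1)w_e$. Thus $K=4(M+1)$ works. This is $O(\log m)$ in general, and $2\pi(k-1)+4\le7k$ for order $k$. ∎

### 6.3 Optimality of the Cost

Both losses in the general case of Theorem 10 are necessary.

**Theorem 11 (Sharpness).** The following hold for binary variables and networks of arbitrary bond dimension.

1. Let $H$ be the torus of Section 5.3, with $m=4^{\ell+1}$ sites. There is a function $f$ with the following property for every $\lambda>0$. The distribution $p\propto e^{\lambda f}$ satisfies (4) with $w\equiv\lambda$, but every network on $H$ representing it has average bond strength at least $\lambda\ell/1152$.
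2. On a path with $m=2n+1$ sites, some $p$ satisfies (4) with $w\equiv\log4$, but every representation on that path has a bond of strength $\Omega(m)$.

Letting $\lambda\to\infty$ in part 1 shows that $K=o(\log m)$ is impossible with any additive term independent of $p$.

*Proof of part 1.* Define
$$\Psi(f)=|T|\,f(V)+(m-|T|)\,f(\varnothing)-\sum_{a\in V}f(T+a).$$
This functional vanishes on constants.

**Step 1: every representation satisfies $\Psi(\log p)\le L\,P(\theta)$.** Take independent $h\sim\mu_V$ and $h'\sim\mu_\varnothing$, and let $\operatorname{Ent}$ denote Shannon entropy. The Gibbs variational inequality gives
$$\log p(S)\ge\mathbb E\log\Omega\big(S,(h_S,h'_{S^c})\big)+\operatorname{Ent}(h_S)+\operatorname{Ent}(h'_{S^c}),$$
with equality for $S=V$ and $S=\varnothing$. Sum this inequality over all $S=T+a$.

Each site lies in $|T|$ translates. Its local tensor therefore occurs $|T|$ times as for $V$, and $m-|T|$ times as for $\varnothing$.

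Shearer's inequality (Chung et al., 1986) states that $\sum_S\operatorname{Ent}(h_S)\ge n\operatorname{Ent}(h)$ whenever the sets $S$ cover every coordinate at least $n$ times. So the entropies sum to at least $|T|\operatorname{Ent}(h)+(m-|T|)\operatorname{Ent}(h')$.

For adjacent $i,j$, exactly $L$ translates contain $i$ but not $j$, and exactly $L$ contain $j$ but not $i$. The terms of this bond sum to
$$|T|\,W_{ij}(h_i,h_j)+(m-|T|)\,W_{ij}(h'_i,h'_j)-L\,X_{ij}.$$
Since $X_{ij}\le\Delta(B_{ij})$, the claim follows.

**Step 2: duality.** Maximize $\Psi(f)$ subject to
$$f(x)+f(x')-f(\tilde x)-f(\tilde x')\le|\partial S|$$
for all $S,x,x'$, where $\tilde x=(x'_S,x_{S^c})$ and $\tilde x'=(x_S,x'_{S^c})$. The torus has $2m$ edges. By Step 1, it suffices to show that the optimum $\Psi^*$ is at least $m\ell L/576$. We may assume that $\Psi^*$ is finite.

The dual program has a rational optimal solution. Multiply it by a common denominator $Q$. This gives a finite list of *gates* $(S,x,x')$, with inputs labeled $x,x'$ and outputs labeled $\tilde x,\tilde x'$, such that
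$$\sum_{\text{gates}}|\partial S|=Q\Psi^*.$$
Introduce $Q|T|$ *sources* labeled $V$ and $Q(m-|T|)$ sources labeled $\varnothing$. For each $a$, introduce $Q$ *sinks* labeled $T+a$.

The dual equations say that sources and outputs together carry the same multiset of labels as sinks and inputs. Wire the former to the latter by a bijection that preserves labels.

**Step 3: a dissection.** For a site $i$, route a gate by $x\to\tilde x$ and $x'\to\tilde x'$ if $i\notin S$, and crosswise if $i\in S$. Both routing and wiring preserve whether the label contains $i$. They are injective, so the paths starting at the sources are disjoint and end at sinks. They give a bijection $\pi_i$ from the sources labeled $V$ to the sinks whose labels contain $i$.

For each source $\tau$ labeled $V$, define a coloring by $c_\tau(i)=\pi_i(\tau)$. Suppose that $c_\tau(i)\ne c_\tau(j)$. Then the path of site $i$ from $\tau$ passes a gate whose cut separates $i$ from $j$. Each gate carries at most two paths of site $i$. Hence
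$$\sum_\tau b(c_\tau)\le2Q\Psi^*.$$

Let $C_{\tau\rho}=\{i:\pi_i(\tau)=\rho\}$. For a fixed sink $\rho$, these sets partition its label $T+a$. Together with the complement of $T+a$, they define a coloring $c_\rho$. We have
$$\sum_\rho b(c_\rho)\le\sum_{\tau,\rho}|\partial C_{\tau\rho}|=2\sum_\tau b(c_\tau)\le4Q\Psi^*.$$
The two families of colorings have the same classes, apart from the $Qm$ complements. Lemma 8 now gives
$$Qm\,\frac{\ell L}4\le Qm\,\gamma(T)=\sum_\tau\gamma(c_\tau)-\sum_\rho\gamma(c_\rho)\le144\,Q\Psi^*.$$
This is the required bound. ∎

*Proof of part 2.* Order the variables as $(x,z,y)$ with $x,y\in\{0,1\}^n$. Take $p(x,z,y)\propto q(x,y)=3+(-1)^{x\cdot y}$. All cut strengths are at most $\log4$.

Fix $z$ and rescale a representation so that its output is $q$. Let $u$ be the total strength of the two bonds at $z$. Any bond can be written as
$$B(\alpha,\beta)=\frac{B(\alpha,1)B(1,\beta)}{B(1,1)}\,\tilde B(\alpha,\beta),\qquad|\log\tilde B|\le\Delta(B).$$
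Doing so for these two bonds gives $q(x,y)=F(x)G(y)\,\mathbb E_h[F_h(x)G_h(y)]$. Here $h$ is the index of the middle site, with a law independent of $x,y$, and $|\log(F_hG_h)|\le u$.

It follows that $F(x)G(y)\le4e^u$. Thus $q$ is an average of rank-one matrices with entries in $[0,4e^{2u}]$, and its nuclear norm is at most $4e^{2u}2^n$. The matrix $(-1)^{x\cdot y}$ is a Hadamard matrix, so the same norm is at least $2^{3n/2}-3\cdot2^n$. Hence $u=\Omega(n)$. ∎

## 7 Exact Recovery (Zero Error)

### 7.1 Recovery Without a Rerouting Assumption

Let $p$ have order two, with
$$\log p(s)=\sum_i\varphi_i(s_i)+\sum_{i<j}\varphi_{ij}(s_i,s_j).$$
Put $c_{ij}=\Delta(e^{\varphi_{ij}})$ and $P^*=\sum_{i<j}c_{ij}$. The edges of $G(p)$ are the pairs with $c_{ij}>0$. For an Ising model, $c_{ij}=4|A_{ij}|$.

**Definition 12 (Aligned Model).** The model is *aligned* if each site $i$ has states $a_i,a_i'$ such that, for every $j$, the maximum defining $c_{ij}$ is attained with this pair of states at $i$.

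Every Ising model is aligned. So is every Potts model $\varphi_{ij}(a,b)=A_{ij}1[a=b]$ on a common alphabet, using any two distinct states. So is every ordinal model in which each $\varphi_{ij}$ is supermodular or submodular, using the lowest and highest states.

**Theorem 13 (Exact Recovery).** Let $p$ be aligned. The minimum of $P$ over its representations is $P^*$. Every optimal FCTN satisfies $\Delta(B_{ij})=c_{ij}$ for all pairs. In particular, $G_{\rm eff}(\theta)=G(p)$.

*Proof.* The direct network has $B_{ij}=e^{\varphi_{ij}}$, and its local tensor at $i$ copies $s_i$ to every bond with weight $e^{\varphi_i(s_i)}$. Its penalty is $P^*$.

Take any representation, with strengths $w_{ij}$. At site $i$, apply Lemma 6 with the states $a_i,a'_i$, choosing each pair $y_j,y'_j$ to attain $c_{ij}$. Then $\kappa_j=c_{ij}$, and the slack is
$$\sigma_i=\sum_j(w_{ij}-c_{ij})\ge0.$$
Since $\sum_i\sigma_i=2(P(\theta)-P^*)$, the direct network is optimal. In any optimal network all $\sigma_i$ vanish, and Lemma 6 gives $w_{ij}=c_{ij}$. ∎

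**Remark 14.** The theorem covers models with v-structures. A sigmoid belief network on $\{\pm1\}^m$ with zero biases and at most three parents per node is an Ising model. Indeed, the log-normalizer of each conditional is an even function of at most three spins, so it has degree at most two. When the network is faithful, every optimal FCTN returns its moral graph.

Sites with a single state are also allowed. Thus hidden units can never lower the $\ell_1$ norm of the couplings of a Boltzmann machine whose visible law is an Ising model.

### 7.2 Limits of Recovery

**Theorem 15 (Limits of Recovery).**

1. There are positive distributions, faithful to $X\to Z\leftarrow Y$ and to $X\to Z\to Y$ respectively, that admit exactly the same families of bond matrices. This holds for nonnegative and for real local tensors. No criterion depending only on the bond matrices recovers both moral graphs.
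2. Some model of order two, with at most three states per variable, has an edge that every optimal FCTN omits.
3. For some binary model of order three, no FCTN with $G_{\rm eff}(\theta)\subseteq G(p)$ is optimal.

Hence, for $d,k\ge2$, minimizing $P$ recovers all models of order $k$ with at most $d$ states if and only if $d=k=2$.

*Proof.* **Part 1.** Let $x,y\in\{\pm1\}$ and $z\in\{\pm1\}^2\cup\{*\}$. Put $M_{\sigma\tau}(x,y)=(1+\sigma x/2)(1+\tau y/2)$. Up to normalization, define two distributions by their slices:

| $z$ | $++$ | $--$ | $+-$ | $-+$ | $*$ |
|---|---|---|---|---|---|
| $p$ | $M_{++}$ | $M_{--}$ | $2M_{+-}$ | $2M_{-+}$ | $M_{++}+M_{--}$ |
| $p'$ | $M_{++}$ | $M_{--}$ | $M_{+-}$ | $M_{-+}$ | $M_{++}$ |

The slices of $p$ sum to a constant, and its last slice has rank two. The slices of $p'$ have rank one, and their sum $4+M_{++}$ has rank two. In both, the first four slices show that each of $X,Y$ depends on $Z$, marginally and given the other. So $p$ is faithful to the collider and $p'$ to the chain.

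Each slice of either distribution is a nonnegative combination of slices of the other. Changing only the local tensor at $Z$ therefore turns any representation of one into a representation of the other.

**Part 2.** Let $x,y\in\{-1,0,1\}$ and $z\in\{\pm1\}$. Take
$$p\propto e^{xz+yz}\cosh\big(1[x=0]+1[y=0]\big).$$
Its graph is a triangle, since $\cosh2\ne\cosh^21$.

Give $Z$ a hidden sign $\sigma$, and connect it to each of $X,Y$ by the bond $B(x,(z,\sigma))=e^{xz+\sigma1[x=0]}$. These two bonds have strength $4$ each and represent $p$.

Any representation of $p$, restricted to $x,y\ne0$, represents an Ising chain with $P^*=8$. By Theorem 13, the optimum is $8$, and every optimal network omits $X$–$Y$.

**Part 3.** Let $N=1600$, $\delta=N^{-1/2}$ and $n=2^N$. Take spins $z_1,\dots,z_N$, and a spin $x_u$ for each $u\in\{\pm1\}^N$. Let $p\propto e^{\lambda f}$, where
$$f(x,z)=\sum_ux_uq_u(z),\qquad q_u(z)=(u\cdot z/N)^2 .$$
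Each $q_u$ has minimum $0$ and maximum $1$, and $\sum_uq_u(z)=\delta^2n$.

The graph $G(p)$ has no $x$–$x$ edges, and $\Delta_{\{x_u\}}(p)=2\lambda$. By Lemma 5, a network without effective $x$–$x$ bonds has $P\ge2\lambda n$.

We construct a cheaper network using Proposition 9, writing all energies in units of $\lambda$. Call $z_1$ the hub. Give it the share $f/3$ and the normalizing constant. Give site $x_u$ the share $\frac23x_uq_u$, and give the other sites zero. Set
$$t_{\text{hub},z_j}=4n\delta^3,\qquad t_{\text{hub},x_u}=2\delta,\qquad t_{x_u,x_v}=\frac4{3(1-\delta)n}.$$

Let $(\hat x,\hat z)$ be the hub's guess and $(x,z)$ the diagonal. Let $z^u$ be the guess for $z$ at site $x_u$. The left side of (3) equals
$$\frac13\sum_u(\hat x_u-x_u)q_u(\hat z)+\frac23\sum_ux_u\big[q_u(z^u)-q_u(\hat z)\big]+\big[f(x,\hat z)-f(x,z)\big].$$
By Cauchy–Schwarz, flipping $z_j$ changes $f$ by at most
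$$4N^{-2}\sum_u\Big|\sum_{l\ne j}u_lz_l\Big|\le4n\delta^3.$$
The hub–$z$ edges therefore pay for the last term.

Let $I$ be the set of $x$-sites that disagree with the hub. The first term is at most $\frac23\min(|I|,\delta^2n)$. A class $S\subseteq I$ of sites with equal guesses contributes at most $\frac23\min(|S|,2\delta^2n)$ to the second term. There are two cases.

- If $|I|\le\delta n$, the two terms total at most $4|I|/3$. At least $|I|(1-\delta)n$ of the $x$–$x$ edges are violated, and they pay for this.
- If $|I|>\delta n$, the first term and the classes larger than $\delta n$ total at most $2\delta|I|$. The hub–$x$ edges pay for this. Every other class $S$ meets at least $|S|(1-\delta)n$ violated $x$–$x$ edges. Each edge meets at most two classes, so these edges pay at least $2|S|/3$ per class.

Thus (3) holds. The resulting network has
$$P\le\lambda n\Big(12\delta+\frac4{3(1-\delta)}\Big)+\binom m2\Gamma.$$
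The expression in parentheses is below $1.7$, so $P<2\lambda n$ for large $\lambda$. ∎

## 8 Approximate Recovery

**Theorem 16 (Approximate Recovery).** Let $p$ be aligned, and put $\lambda_0=\max_i\sum_jc_{ij}$. Let $\theta$ have output $q$ and penalty at most $P^*+\zeta$, where $\zeta\ge0$. Suppose that, on every closed neighborhood of $G(p)$, the marginals of $q$ and $p$ agree within a factor $e^{\pm\eta}$. With $\xi=2\zeta+4(m+1)\eta$,
$$\big|\Delta(B_{ij})-c_{ij}\big|\le2\xi e^{8(\lambda_0+\xi)}\quad\text{for all }i\ne j.$$

*Proof.* Write $w_{ij}=\Delta(B_{ij})$, and fix $i$. Sum out the physical indices outside its closed neighborhood. This gives a network with positive output and the same bonds, in which those sites have one state.

Apply Lemma 6 as in Theorem 13. For the marginal of $p$, the relevant cross-ratios are still $\sum_jc_{ij}$ and $c_{ij}$. For the marginal of $q$, each is within $4\eta$ of that value. Hence
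$$0\le\sigma_i\le\sum_j(w_{ij}-c_{ij})+4\eta,$$
and summing gives $\sum_i\sigma_i\le2\zeta+4m\eta$.

Also $\sum_jw_{ij}\le\lambda_0+4\eta+\sigma_i\le\lambda_0+\xi$ for every $i$. Lemma 6 now gives
$$|w_{ij}-c_{ij}|\le4\eta+2e^{8(\lambda_0+\xi)}(2\zeta+4m\eta)\le2\xi e^{8(\lambda_0+\xi)}.$$
∎

**Corollary 17 (Penalized Fitting).** Let $p$ be aligned, with smallest nonzero coupling strength $c_{\min}$. For all sufficiently small $\beta>0$, every network satisfying
$$\|p-q\|_2^2+\beta P(\theta)\le\beta P^*$$
yields $G(p)$ when its bond strengths are thresholded at $c_{\min}/2$. This includes every global minimizer of the left side.

*Proof.* Such a network has $P(\theta)\le P^*$ and $\|p-q\|_\infty\le\sqrt{\beta P^*}$. For small $\beta$, Theorem 16 applies with $\zeta=0$ and $\eta=2\sqrt{\beta P^*}/\min_sp(s)$. Its bound tends to zero with $\beta$. The direct network attains $\beta P^*$, which gives the last claim. ∎

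## 9 Synthetic Examples

We compare Theorem 10 with routing along paths, where a coupling contributes its strength to every bond that it passes.

**A frustrated square.** Take $A_{12}=A_{23}=A_{34}=\lambda/4$ and $A_{14}=-\lambda/4$. Every nontrivial cut has strength $2\lambda$. So the cycle $1$–$2$–$4$–$3$–$1$, with weights $\lambda$, satisfies (4).

This cycle omits two of the four true edges, yet it represents $p$ with penalty $4\lambda+O(1)$. Routing on it costs $6\lambda$, and the optimum is $4\lambda$. The wrong graph therefore loses only a bounded amount, and the constant in Theorem 16 must grow with $\lambda_0$.

**A bottleneck.** Couple two groups of $n$ spins by $\lambda/4$ times an $n\times n$ Hadamard matrix. The operator norm of $A$ is $\lambda\sqrt n/4$, so all cut strengths are at most $\lambda n^{3/2}$.

Suppose that $H$ joins the groups by a single bridge. Routing puts strength $\lambda n^2$ on the bridge, whereas Theorem 10 needs at most $\lambda n^{3/2}+O(n)$ on every bond. For $\lambda\ge1$, implicit rerouting saves a factor $\Omega(\sqrt m)$ on the bridge.

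## 10 Limitations and Discussion

**Theoretical scope.** The resource studied here is strength. The construction in Theorem 10 has bond dimension $D$, so it does not provide a compressed representation. Its bound is tight only when the weights are large compared with $\Gamma$. We have not determined the best dependence of $K$ on the order $k$. The distributions in Theorem 11(1) come from duality and are not explicit.

**Non-convexity.** The recovery theorems concern optimal and nearly optimal networks. They do not show that gradient descent finds one. When the aim is only to estimate a bounded-degree graph, direct methods such as that of Bresler et al. (2008) are already efficient.

**Relation to existing results.** The notions of effective graph and implicit rerouting are due to Troyano Olivas et al. (2026). Caro et al. (2026) bound the dimensions needed for explicit rerouting onto paths and trees. Chen et al. (2022) recover the ordering of generic tensor trains and rings. The projective diameter appears as an edge strength in Mooij and Kappen (2007).

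Theorem 10(1) is a variant of the thermal area laws of Wolf et al. (2008) and Scalet et al. (2021). To our knowledge the converse, its sharpness, and the rigidity of the optimal network are new.

**Sources of the techniques.** Giving every site a copy of the global state is a standard device in proof labeling schemes (Korman et al., 2010). Lemma 7 is a cut-weighted analogue of the theorem of Kalton and Roberts (1983), and its general case rests on Räcke's theorem.

Lemma 8 is modeled on the scissors invariants of Hadwiger and Glur (1951). Its summation over scales follows the idea, used by Cheeger et al. (2011), of bounding non-monotonicity along lines by perimeter. The path-following step in Theorem 11 is the cancellation argument familiar from Garsia and Milne (1981).

## 11 Conclusions

Cuts determine the bond strengths needed to represent a positive distribution. The leading constant is exactly one for Ising models, and the worst-case loss on $m$ variables is $\Theta(\log m)$.

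Although implicit rerouting can be much cheaper than routing, minimizing total strength recovers every aligned pairwise model. For general moral graphs, a successful method must restrict or inspect the local tensors, because the bond matrices alone can fail to distinguish a collider from a chain.

## Appendix A. Quantum Bonds

Entrywise positivity can be relaxed to operator positivity, as in locally purified models (Glasser et al., 2019). Give each bond finite-dimensional complex spaces $E_{ij}$ at $i$ and $E_{ji}$ at $j$. Let $B_{ij}$ be positive definite on $E_{ij}\otimes E_{ji}$, and let $N^{[i]}(s_i)$ be positive semidefinite on $\bigotimes_jE_{ij}$. The output is
$$q(s)=\operatorname{tr}\Big[\bigotimes_iN^{[i]}(s_i)\ \bigotimes_{i<j}B_{ij}\Big].$$

On two copies of a bond, let $Y_{ij}=B_{ij}\otimes B_{ij}$. Let $\tilde Y_{ij}$ be its conjugate by the swap of the two copies of $E_{ij}$. Define the strength
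$$w_{ij}=\min\{t:Y_{ij}\preceq e^t\tilde Y_{ij}\}.$$
For diagonal operators this agrees with Definition 1.

**Theorem 18.** Theorem 13 holds for networks with quantum bonds.

*Proof.* The direct network is still admissible. Fix $i$, and choose $a,a',y,y'$ as in the proof of Theorem 13. Let $\mathcal N$ be the tensor product of the local operators for $(a,y)$ in the first copy and $(a',y')$ in the second. Let $R\succ0$ be the tensor product of the $Y_{kl}$ over bonds not incident to $i$. Then
$$\exp\Big(\sum_jc_{ij}\Big)=\frac{\operatorname{tr}[\mathcal N\,(R\otimes\bigotimes_jY_{ij})]}{\operatorname{tr}[\mathcal N\,(R\otimes\bigotimes_j\tilde Y_{ij})]}\le\exp\Big(\sum_jw_{ij}\Big).$$
Hence $P\ge P^*$, and an optimal network has equality at every site.

For each $j$,
$$\bigotimes_ke^{w_{ik}}\tilde Y_{ik}-\bigotimes_kY_{ik}\succeq\big(e^{w_{ij}}\tilde Y_{ij}-Y_{ij}\big)\otimes\bigotimes_{k\ne j}Y_{ik}.$$
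The operators $R$ and $Y_{ik}$ are positive definite. Equality at $i$ therefore forces
$$\operatorname{tr}\big[\mathcal N\big((e^{w_{ij}}\tilde Y_{ij}-Y_{ij})\otimes I\big)\big]=0.\tag{6}$$

For states $u$ of $i$ and $v$ of $j$, take the partial traces of $N^{[i]}(u)$ onto $E_{ij}$ and of $N^{[j]}(v)$ onto $E_{ji}$. Let $B^{uv}$ be the compression of $B_{ij}$ to the tensor product of their supports. With $b=y_j$ and $b'=y'_j$, equation (6) gives
$$B^{ab}\otimes B^{a'b'}=e^{w_{ij}}\,B^{a'b}\otimes B^{ab'}.$$
The two sides pair the four spaces in different ways. Taking partial traces shows that this operator is a product over all four spaces. Hence
$$B^{uv}=t_j(u,v)\,\alpha_j^u\otimes\beta_j^v\qquad(u\in\{a,a'\},\ v\in\{b,b'\}),$$
where $\alpha_j^u$ and $\beta_j^v$ have unit trace and the scalars $t_j$ have cross-ratio $e^{w_{ij}}$.

A positive semidefinite operator is supported on the tensor product of the supports of its partial traces. So when $s_i\in\{a,a'\}$ and every $s_k\in\{y_k,y'_k\}$, the bonds at $i$ may be replaced by their compressions. On these configurations, $q(s)$ is the product of $\prod_kt_k(s_i,s_k)$, a function of $s_i$, and a function of the remaining variables.

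The log cross-ratio of $(a,y),(a',y^{(j)})$ is therefore $w_{ij}$. Since $q=p$, it also equals $c_{ij}$. ∎
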